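# A Short Proof for Massively Parallel Single-Linkage Clustering Under $\ell_p$-Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Yaroslavtsev and Vadapalli showed that $(1+\eta)$-approximate Single-Linkage Clustering of $n$ vectors of fixed dimension under $\ell_1$, $\ell_2$ and $\ell_\infty$ takes $O(\log n)$ rounds of massively parallel computation (MPC) with near-linear total space. We give a short proof of this theorem. Its geometric part consists of binary search in each coordinate, the triangle inequality, and the rounding of one vector. It needs no quadtrees, random shifts, nearest-neighbor structures or bound on the ratio between distances, and the only algorithm it imports is sorting. Under $\ell_1$ and $\ell_\infty$ the same argument gives an exact clustering.

## 1 Introduction

### 1.1 Single-linkage clustering

Single-Linkage Clustering asks for groups of data points that are as far from one another as possible. Given $v_1,\dots,v_n\in\mathbb R^d$, not necessarily distinct, write $w(a,b)=\|v_a-v_b\|_p$. The *separation* of a partition of $[n]=\{1,\dots,n\}$ is the least value of $w(a,b)$ with $a$ and $b$ in different parts. For $2\le k\le n$, the $k$-SLC problem is to find a partition into $k$ nonempty parts with the largest separation, which we denote by $\mathrm{OPT}_k$. A partition into $k$ parts is *$\lambda$-approximate* if its separation is at least $\mathrm{OPT}_k/\lambda$.

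A minimum spanning tree (MST) encodes optimal solutions for all $k$ at once: delete its $k-1$ heaviest edges. As in [YV18], our output is a single spanning tree that is read in this way. The difficulty is to find it without examining all $\binom n2$ pairs.

### 1.2 Massively parallel computation

We use the model of [YV18]. Each machine has $s=n^{\delta}$ words of memory, where $\delta\in(0,1)$ is an arbitrary constant. In one round a machine computes locally and then sends and receives at most $s$ words. A word holds an index or a real number, and arithmetic and comparisons take unit time. Hidden constants may depend on $d$, $\delta$ and the accuracy $\eta$, and we assume that $s$ exceeds a sufficiently large constant of this kind. The notation $\tilde O$ hides factors polylogarithmic in $n$.

### 1.3 Our results and previous work

The main theorem of Yaroslavtsev and Vadapalli [YV18, Theorem 2.1] concerns constants $d$, $0<\eta\le3$ and $0<\alpha<1/2$, and assumes $(\kappa\eta)^{-2d}\le s^{1-2\alpha}$ for a suitable constant $\kappa>0$. For $p\in\{1,2,\infty\}$ it gives, with high probability, a $(1+\eta)$-approximate $k$-SLC for all $k$. It uses $O(\log n)$ rounds, $\tilde O(n/s)$ machines, and $\tilde O(s)$ time per machine per round. The condition involving $\kappa$ says that $s$ exceeds a constant, so Theorem 2.1 below contains this statement in full. The hardness results and the Hamming algorithm of [YV18] are separate theorems that we do not revisit.

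The original proof builds a sparse graph and computes its MST. The graph is the union of $O(\log n)$ independent outputs of the algorithm of Andoni, Nikolov, Onak and Yaroslavtsev [ANOY14], and the proof relies on their analysis.

A $(1+\eta)$-spanner can replace that graph. One source of spanners is the well-separated pair decomposition [CK95], which Oh and Shin [OS26] construct in $O(1)$ rounds. The simplest earlier route we know for unrestricted inputs is to sort by each locality-sensitive ordering of Chan, Har-Peled and Jones [CHJ20] and join consecutive points. Table 1 lists what each route has to establish.

| Route | Geometric ingredients | Edges | Guarantee |
|---|---|---|---|
| [YV18], using [ANOY14] | Random hierarchical partitions, expected distortion analysis, coverings, approximate nearest neighbors, repetition | $O(n\log n)$ | $1+\eta$ |
| Via [CK95, OS26] | Split tree or compressed quadtree, packing bound, parallel generation of pairs, stretch analysis | $O(n)$ | $1+\eta$ |
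| Via [CHJ20] | Shifting lemma, $\epsilon$-quadtrees, orderings of their children, bitwise comparison procedure, stretch analysis | $O(n)$ | $1+\eta$ |
| This paper | Binary search (Lemma 2.2), rounding a vector (Lemma 2.3) | $O(n\log^d n)$ | $1+\eta$; exact for $\ell_1,\ell_\infty$ |

**Table 1.** Sparse graphs that yield $k$-SLC in $O(\log n)$ rounds.

The price of the shorter proof is a larger polylogarithmic factor in the number of edges, which stays within the $\tilde O(n/s)$ machine bound. In a more restricted setting, Gan, Wirth and Zhang [GWZ25] compute an edge-wise approximate Euclidean MST in $O(1)$ rounds. They require polynomially bounded integer coordinates and $\delta>\max\{\frac{d+1}{d+2},\frac45\}$.

### 1.4 Our techniques

Two binary searches in the same sorted list always probe a common value lying between their targets. Applying this in every coordinate gives each point $O(\log^d n)$ *hubs*, such that any two points share a hub on a shortest $\ell_1$-path between them. We replace each hub by the closest input point that uses it. The resulting path has at most two edges, and neither is longer than the distance between the two points. Since single linkage depends only on the longest edge of a path, this solves the $\ell_1$ case exactly. The other norms reduce to $\ell_1$ through a constant number of linear maps.

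The ingredients have precedents.

- The hubs form a 2-hop labeling in the sense of [CHKZ03]. They come from multidimensional divide-and-conquer [Ben80] and closely parallel the $O(n\log^d n)$-size Steiner transitive-closure spanners of Berman et al. [BBG+10].
- Kisfaludi-Bak and van Wordragen [KW23, Corollary 15] replace each Steiner point by its closest neighbor to obtain a $(2+\epsilon)$-spanner. We use the fact that this replacement loses nothing in the longest edge. The same device is programming-contest folklore for MSTs of tree metrics, with centroids as hubs (for example, in the AtCoder problem "Tree MST").
- Treating finitely many directions separately goes back to Yao [Yao82]. Gabow, Bentley and Tarjan [GBT84] computed exact $\ell_1$ and $\ell_\infty$ MSTs sequentially in $\tilde O(n)$ time.

Our contribution is to combine these ideas into a short and complete proof of the MPC theorem.

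## 2 Algorithms

### 2.1 Hub-based algorithm

**Theorem 2.1.** *Fix $d\ge1$, $\eta>0$ and $p\in\{1,2,\infty\}$. There is an $O(\log n)$-round MPC algorithm that, given any $v_1,\dots,v_n\in\mathbb R^d$, outputs with high probability a spanning tree with sorted edges and the following property. For every $2\le k\le n$, deleting the last $k-1$ edges leaves a $(1+\eta)$-approximate $k$-SLC under $\ell_p$.*

*The algorithm uses $O(n\log^d n/s)=\tilde O(n/s)$ machines and $\tilde O(s)$ time per machine per round. For any given $k$, it labels every point with its cluster within the same bounds.*

We prove the approximation guarantee here and the resource bounds in Section 3. The algorithm takes as a parameter a family of linear maps that does not depend on the input.

**Definition 2.1 ($\lambda$-family).** A finite set $\mathcal A$ of linear maps $\mathbb R^d\to\mathbb R^d$ is a *$\lambda$-family* for $\ell_p$ if
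$$\|y\|_p\le\min_{A\in\mathcal A}\|Ay\|_1\le\lambda\|y\|_p\qquad\text{for all }y\in\mathbb R^d.$$

For example, the identity map alone is a $1$-family for $\ell_1$.

By *binary search* we mean the usual procedure on a sorted list. It probes the middle entry (the left one if there are two), stops if this entry equals the target, and otherwise continues on the side that contains the target. On $n$ entries it makes at most $L=\lfloor\log_2n\rfloor+1$ probes.

> **Algorithm 1: Hub-based Single-Linkage Clustering**
>
> **Input:** vectors $v_1,\dots,v_n$ and a $\lambda$-family $\mathcal A$ for $\ell_p$.
>
> Start with the empty graph $G$ on $[n]$. For each $A\in\mathcal A$, put $x_i=Av_i$ and do the following.
>
> 1. For each $j\in[d]$, sort the $j$-th coordinates $x_1[j],\dots,x_n[j]$. Let $B_j(i)$ be the set of values probed by binary search for $x_i[j]$ in this list.
> 2. Let $H(i)=B_1(i)\times\dots\times B_d(i)\subset\mathbb R^d$ be the set of *hubs* of $i$.
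> 3. For each hub $z$, let $c(z)$ minimize $\|x_i-z\|_1$ among the indices $i$ with $z\in H(i)$, breaking ties by index.
> 4. For each $i$ and each $z\in H(i)$ with $c(z)\ne i$, add the edge $\{i,c(z)\}$ to $G$.
>
> **Output:** the MST of $G$ under the weights $w$, with its edges sorted.

Edges of equal weight are always ordered lexicographically by their endpoints, so the MST is unique. The graph $G$ has at most $|\mathcal A|\,nL^d$ edges. The following lemma is the main step, and it shows in particular that $G$ is connected.

**Lemma 2.2.** *For all $a,b\in[n]$ there is a vertex $c$, equal or adjacent in $G$ to each of $a$ and $b$, such that*
$$\max\{w(a,c),\,w(b,c)\}\le\lambda\,w(a,b).$$

*Proof.* Consider a map $A\in\mathcal A$ for which $\|x_a-x_b\|_1\le\lambda w(a,b)$, and fix a coordinate $j$. The searches for $x_a[j]$ and $x_b[j]$ start at the same entry. Whenever the current entry is smaller than both targets or larger than both, they move to the same next entry. Each search eventually finds its target, so they must share a probe $z_j$ in the closed interval between the targets.

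The point $z=(z_1,\dots,z_d)$ therefore lies in $H(a)\cap H(b)$, and
$$\|x_a-z\|_1+\|z-x_b\|_1=\|x_a-x_b\|_1\le\lambda w(a,b).$$
Take $c=c(z)$, which is equal or adjacent to each of $a$ and $b$ by Step 4. Definition 2.1, the triangle inequality and Step 3 give, in this order,
$$w(a,c)\le\|x_a-x_c\|_1\le\|x_a-z\|_1+\|z-x_c\|_1\le\|x_a-z\|_1+\|z-x_b\|_1 .$$
Hence $w(a,c)\le\lambda w(a,b)$. Exchanging $a$ and $b$ gives the same bound on $w(b,c)$. ∎

Next we construct a family of constant size.

**Lemma 2.3.** *Let $1\le p\le\infty$, $\eta>0$ and $N=\lceil d/\eta\rceil$. There is an explicit $(1+\eta)$-family for $\ell_p$ with at most $d(2N+1)^{d-1}$ maps.*

*Proof.* Take every $j\in[d]$ and every $u\in[-1,1]^d$ that has $u_j=1$ and whose coordinates are multiples of $1/N$. For each such pair define $A$ by
$$(Ay)_j=\|u\|_p\,y_j,\qquad (Ay)_i=y_i-u_iy_j\quad(i\ne j).$$
Since $\|\cdot\|_1\ge\|\cdot\|_p$, every one of these maps satisfies
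$$\|Ay\|_1=\|y_ju\|_p+\|y-y_ju\|_1\ge\|y\|_p .$$

For the upper bound, let $y\ne0$ and choose $j$ with $|y_j|$ largest. Obtain $u$ by rounding each coordinate of $y/y_j$ toward zero to a multiple of $1/N$. Then $|y_ju_i|\le|y_i|$ and $|y_i-y_ju_i|\le|y_j|/N$ for every $i$. The corresponding map satisfies
$$\|Ay\|_1\le\|y\|_p+d\,|y_j|/N\le(1+\eta)\|y\|_p.\qquad∎$$

The approximation guarantee now follows from the textbook analysis of Kruskal's algorithm.

**Theorem 2.4.** *Let $e_1,\dots,e_{n-1}$ be the edges output by Algorithm 1, in increasing order. For $2\le k\le n$, let $\sigma_k$ be the separation of the $k$ components of the forest $e_1,\dots,e_{n-k}$. Then*
$$\mathrm{OPT}_k\le w(e_{n-k+1})\le\lambda\,\sigma_k .$$
*In particular, these components form a $\lambda$-approximate $k$-SLC.*

*Proof.* The forest $e_1,\dots,e_{n-k+1}$ has only $k-1$ components. Every partition into $k$ nonempty parts therefore separates the endpoints of one of its edges. This gives the first inequality.

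For the second, let $a$ and $b$ lie in different components of $e_1,\dots,e_{n-k}$, and take $c$ from Lemma 2.2. At least one of $\{a,c\}$ and $\{b,c\}$ is an edge of $G$ joining two different components. By Kruskal's rule, $e_{n-k+1}$ is the lightest such edge. Hence $w(e_{n-k+1})\le\lambda w(a,b)$. ∎

### 2.2 Exact MST under $\ell_1$ and $\ell_\infty$

This subsection strengthens Theorem 2.1 and is not needed for its proof.

**Theorem 2.5.** *For $p\in\{1,\infty\}$, Theorem 2.1 holds with $\eta=0$, and the output is an exact MST of the input.*

*Proof.* Section 3 applies to any family of constant size, so the first claim needs only a $1$-family. For $\ell_1$ take the identity. For $\ell_\infty$ take one map for each of the $2^dd!$ ways to permute the coordinates and change their signs. If this operation turns $y$ into $q$, put
$$Ay=\tfrac12\,(q_1-q_2,\ \dots,\ q_{d-1}-q_d,\ q_d+q_1).$$
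Then $2\|Ay\|_1$ is the length of the walk $q_1,q_2,\dots,q_d,-q_1$ on the real line. For each $j$ this length is at least $|q_1-q_j|+|q_j+q_1|\ge2|q_j|$, so $\|Ay\|_1\ge\|y\|_\infty$. One of the maps has $q_1\ge\dots\ge q_d\ge0$. Its walk is monotone and has length $2q_1=2\|y\|_\infty$, as required.

Since $\sigma_k\le\mathrm{OPT}_k$, Theorem 2.4 with $\lambda=1$ shows that the output has edge weights $\mathrm{OPT}_n,\dots,\mathrm{OPT}_2$. The same proof applies to the complete graph, with $c=a$. Its MST therefore has the same edge weights as the output. ∎

## 3 Implementation details and performance analysis

### 3.1 Sorting and lookups

A *record* consists of $O(1)$ words. Let $n\le M\le n^{O(1)}$. Call an operation on $O(M)$ records *basic* if it takes $O(1)$ rounds on $O(M/s)$ machines, with $\tilde O(s)$ time per machine per round. We import one result.

**Fact 3.1** ([Goo99]; see also [GSZ11]). *Sorting $O(M)$ records, so that consecutive machines hold consecutive blocks and each record knows its rank, is a basic operation.*

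The next two lemmas are standard, and we prove them for completeness.

**Lemma 3.2.** *The following operations are basic.*

1. *Group minimum: given records (key, value), each record learns the least value that occurs with its key.*
2. *Lookup: given a table of records (address, content) with distinct addresses, and a set of requests for these addresses, each request learns the content at its address.*

*Proof.* Sort by key and then by value. Each record now needs the first record in its run of equal keys. A machine already holds that record unless the run begins on an earlier machine.

Define the *summary* of a block of consecutive records to be the first record of its last run. The summary of two adjacent blocks together is the left summary if the two summaries have equal keys, and the right summary otherwise. Place the machines at the leaves of a tree with fan-in $\lceil\sqrt s\,\rceil$, which has depth $O(1)$. One pass up and one pass down give each machine the summary of all records preceding it, and this supplies the missing record. Finally, send every record back to its original machine.

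A lookup is a group minimum in which addresses are keys and requests have value $+\infty$. ∎

### 3.2 Building the graph and its spanning tree

We use Borůvka's algorithm with the well-known random-mate rule. This is the only use of randomness.

**Lemma 3.3.** *Given a weighted graph on $[n]$ with $O(M)$ edges, $O(\log n)$ basic operations compute its minimum spanning forest and label its connected components, with high probability.*

*Proof.* Maintain a forest, initially empty. Each tree is named after one of its vertices, and every vertex stores the name of its tree. Call a tree *active* if some edge leaves it. A phase has three steps.

1. Every edge looks up the names at its endpoints. By a group minimum, every active tree selects its lightest outgoing edge.
2. Every tree flips a fair coin, which is stored under its name.
3. If a tree has tails and its selected edge leads to a tree with heads, that edge joins the forest, and the first tree adopts the name of the second.

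Trees with heads keep their names, so Step 3 needs only $O(1)$ lookups. By the cut property, every added edge belongs to the minimum spanning forest. We are therefore done once no tree is active.

In each phase an active tree loses its name with probability $1/4$, and an inactive tree stays inactive. After $r$ phases the expected number of active trees is thus at most $n(3/4)^r$. By Markov's inequality, for any constant $C$, some $r=O(\log n)$ leaves no active tree with probability at least $1-n^{-C}$. ∎

*Proof of Theorem 2.1.* Run Algorithm 1 with the family of Lemma 2.3. Theorem 2.4 gives the approximation guarantee for all $k$ simultaneously.

For the resource bounds, put $M=nL^d$. Spread the points over $O(M/s)$ machines so that each point has room for $\Theta(L^d)$ records on its machine. This is possible because $L^d=o(s)$. Then process the $O(1)$ maps one after another.

- **Step 1.** Sort each coordinate and store the list as a table indexed by rank. Run the $n$ binary searches in lockstep, with one lookup per probe. This takes $O(dL)=O(\log n)$ basic operations.
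- **Step 2.** Each machine lists $H(i)$ for its own points in $O(s)$ time.
- **Steps 3 and 4.** For each $z\in H(i)$, create a record with key $z$ and value $(\|x_i-z\|_1,\,i)$, comparing tuples lexicographically. One group minimum gives this record $c(z)$. One lookup fetches $v_{c(z)}$, which determines the weight of the edge $\{i,c(z)\}$.

The graph $G$ has $O(M)$ edges, and repeated edges can be removed by sorting. Lemma 3.3 finds its MST, and one more sort orders the tree edges. For a given $k$, applying Lemma 3.3 to the first $n-k$ of them labels the clusters.

In total we perform $O(\log n)$ basic operations. They take $O(\log n)$ rounds on $O(n\log^d n/s)$ machines, with $\tilde O(s)$ time per machine per round. ∎

## 4 Conclusions

Single-Linkage Clustering in fixed dimension reduces to a sparse MST computation through binary search and the triangle inequality. The reduction is deterministic, does not depend on the scale of the distances, and loses nothing under $\ell_1$ and $\ell_\infty$. It would be interesting to find an equally short argument for arbitrary real inputs in which the power of $\log n$ in the total space does not grow with $d$.
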